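# Strategy Logic, Imperfect Information, and the Limits of Hyperproperties

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy logic with imperfect information (SL$_{ii}$) restricts what strategies observe, and Hyper Strategy Logic (HyperSL) compares several plays within one formula. Beutner and Finkbeiner showed that, for finite systems and formulas without nested state formulas, model-checking instances of either logic can be encoded in the other. Their encoding of SL$_{ii}$ guards each quantifier with a HyperSL formula that grows with the system. In this paper, we study how far this encoding can be improved, for the same non-nested syntax.

We first prove tight bounds for guards that keep a designated subgame of the system as a subgame. If all plays end after a fixed number $d\ge k+3$ of steps, the shortest guard with $k$ quantifier blocks for $n$ observable values has length $\Theta(\log^{(k)} n)$. Without a bound on plays, $\beth_k$ values require exactly $k$ blocks, and no guard exists from $\beth_\omega$ on.

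We then show that the equivalence does not extend to satisfiability over turn-based, terminating structures of arbitrary cardinality. There, HyperSL satisfiability is equivalent to truth in finite-order arithmetic, whereas SL$_{ii}$ satisfiability is equivalent to satisfiability in full second-order logic. A computable translation that preserves satisfiability over these structures thus exists from HyperSL to SL$_{ii}$, but not in the other direction.

## 1 Introduction

Specifications of multi-agent systems often depend on what the agents can see and on how different executions relate. Strategy Logic (SL) (Mogavero et al. 2014) quantifies over strategies, but its strategies see everything and its temporal formulas speak about one play at a time. SL$_{ii}$ (Berthon et al. 2021) removes the first limitation, and HyperSL (Beutner and Finkbeiner 2024) removes the second.

**Imperfect Information as a Hyperproperty.** Beutner and Finkbeiner (2025) encode each of these logics in the other. To eliminate imperfect information, they replace a quantifier over strategies with observation $o$ as follows:
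$$\exists x^o.\,\varphi \quad\leadsto\quad \exists x.\ \mathit{ii}_o(x)\land\varphi' .$$
The *guard* $\mathit{ii}_o(x)$ says that $x$ acts alike on any two plays that look alike. To write it down, they label all states and actions injectively and list all indistinguishable pairs of states. The guard is therefore at least as long as the system has states. On an infinite system, an injective labeling with finitely many propositions does not exist.

**The Cost of a Guard.** We determine how much of this dependence on the system is necessary. Our lower bound (Section 3) lets an encoding add agents, actions, propositions, states, and auxiliary strategies. It requires only that one subgame of a simple test game remains a subgame. Our upper bound (Section 4) is a new encoding of SL$_{ii}$. For guards with $k\ge1$ quantifier blocks, the bounds match:

- If plays end after a fixed number $d\geq k+3$ of steps, the optimal length for $n$ observable values is $\Theta(\log^{(k)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm.
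- If plays are unbounded, one fixed guard handles $\beth_k$ values, and no guard handles $\beth_{k+1}$ values. Here $\beth_0=\aleph_0$ and $\beth_{k+1}=2^{\beth_k}$.

The encoding thus extends to systems with integer or real data, using a formula that does not depend on the system. Guards cease to exist exactly at $\beth_\omega=\sup_k\beth_k$.

**The Separation.** The same threshold separates the two logics, with no assumption on the shape of the translation (Section 5). We consider satisfiability over extensive-form structures, that is, turn-based structures of any size in which every play ends. Every satisfiable HyperSL sentence has such a model of size below $\beth_\omega$, and this bound is optimal. From this we derive that HyperSL satisfiability is equivalent to finite-order arithmetic. In contrast, SL$_{ii}$ interprets full second-order logic in games with two moves. No computable translation from SL$_{ii}$ to HyperSL can therefore preserve satisfiability over these structures.

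All results concern the syntax of Beutner and Finkbeiner (2025), in which path formulas contain no state formulas.

## 2 Preliminaries

We work in ZFC. The sets of agents, atomic propositions, and observations ($\mathit{Obs}$) are finite, and an encoding may enlarge them. For a cardinal $\lambda$, let $\exp_0(\lambda)=\lambda$ and $\exp_{k+1}(\lambda)=2^{\exp_k(\lambda)}$.

**Concurrent Game Structures.** A concurrent game structure (CGS) $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$ has states $S$, an initial state $s_0$, a nonempty set of actions $\mathbb A$, and a labeling $L$ of states with sets of propositions. The function $\kappa$ maps a state and one action per agent to a successor. We allow $S$ and $\mathbb A$ to be infinite and call $|\mathcal G|=\max(|S|,|\mathbb A|)$ the *size* of $\mathcal G$.

A *history* is a finite path from $s_0$. The *cone* of a history $h$ is the set of histories with prefix $h$, including $h$ itself. A *strategy* maps histories to actions. A strategy for each agent determines a unique play that continues any given history.

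A *sink* is a state that is its own only successor. A CGS is *terminating* if every infinite path from $s_0$ reaches a sink, and it has *horizon* $d$ if this always happens within $d$ steps. It is *turn-based* if each state has an *owner* whose action alone determines the successor.

**SL$_{ii}$.** Each $o\in\mathit{Obs}$ is interpreted by an equivalence $\sim_o$ on $S$, which extends pointwise to histories of equal length. An *$o$-strategy* agrees on $\sim_o$-equivalent histories. Formulas are given by
$$\varphi := \psi \mid \varphi\land\varphi\mid\varphi\lor\varphi\mid\forall x^o.\varphi\mid\exists x^o.\varphi\mid(i\blacktriangleright x)\varphi ,$$
where $\psi$ is an LTL formula. Quantifiers range over $o$-strategies, $(i\blacktriangleright x)$ binds agent $i$ to $x$, and $\psi$ is evaluated on the play of the bound strategies from $s_0$. We assume that no variable is quantified twice.

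**Hyper Strategy Logic.** A *profile* $\rho$ maps every agent to a strategy variable. To save notation, we use profiles themselves as path variables:
$$\psi := a_\rho\mid\neg\psi\mid\psi\land\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi,\qquad \varphi := [\psi]\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\forall x.\varphi\mid\exists x.\varphi .$$
Quantifiers range over all strategies. Under an assignment $\Delta$ of strategies to variables, $[\psi]$ evaluates $\psi$ synchronously on plays from $s_0$. The atom $a_\rho$ refers to proposition $a$ on the play of $\Delta\circ\rho$.

Both logics are closed under negation by dualization, and we use the usual derived operators. The length $|\varphi|$ counts symbols. A formula has *$k$ blocks* if the usual prenexing rules bring it into the form
$$Q_kY_k\cdots Q_1Y_1.\,\beta ,$$
where each $Q_j$ is $\forall$ or $\exists$, each $Y_j$ is a possibly empty set of variables, and $\beta$ is quantifier-free.

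## 3 A Lower Bound for Encoding SL$_{ii}$ Into HyperSL

In this section, we show that a HyperSL formula can extract only a limited amount of information from a subgame, and that enforcing an observation can require more.

**The Test Game.** Let $M$ be a nonempty set of messages. The turn-based CGS $\mathcal E_M$ has actions $\{0,1\}\times M$ and horizon 3.

1. In $s_0$, the bit of agent 1 selects a side, $s_\ell$ or $s_r$.
2. The message $m$ of agent 1 then leads to $(s_\ell,m)$ or $(s_r,m)$, respectively.
3. The bit of agent 2 selects one of two sinks, $\mathit{yes}$ and $\mathit{no}$.

Observation $o$ hides the side. It identifies $s_\ell$ with $s_r$ and each $(s_\ell,m)$ with $(s_r,m)$. A strategy of agent 2 accepts a set $A\subseteq M$ on the left and a set $A'\subseteq M$ on the right. The $o$-strategies realize exactly the pairs with $A=A'$.

**Guards.** An encoding may replace $\mathcal E_M$ by any other structure. We ask only that the behavior on the left is represented inside some subgame and the behavior on the right outside of it. Some such condition is needed, since an encoding could otherwise merge the two sides.

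**Definition 1.** A *guard for $M$* consists of a CGS $\mathcal H$, a history $h$ of $\mathcal H$, a HyperSL formula $\gamma$, and two partial maps $\mathit{left}$ and $\mathit{right}$. These maps send assignments of the free variables of $\gamma$ to subsets of $M$ and satisfy:

- **(G1)** $\mathit{left}(\Delta)$ depends only on the values of $\Delta$ in the cone of $h$, and $\mathit{right}(\Delta)$ depends only on the values outside this cone. This includes whether they are defined.
- **(G2)** As $\Delta$ ranges over the assignments that satisfy $\gamma$ and on which both maps are defined, $(\mathit{left}(\Delta),\mathit{right}(\Delta))$ ranges over exactly the pairs $(A,A)$ with $A\subseteq M$.

The length and the blocks of a guard are those of $\gamma$. Its horizon is that of $\mathcal H$.

**Example 1.** For finite $M$, the encoding of Beutner and Finkbeiner (2025) is a guard with one block and bounded trace length in the sense that all decisions fall in the first three steps. Here $\mathcal H$ is the version of $\mathcal E_M$ that records the last actions in its states, and $\gamma=\mathit{ii}_o(x)$. Fix an action $\alpha$, and let $h$ be a two-state history in which agent 1 moved left and agent 2 played $\alpha$. The maps $\mathit{left}$ and $\mathit{right}$ collect the answers of $x$ as agent 2, and $\mathit{right}$ is defined only if $x$ plays $\alpha$ initially. If the recording stops at the sinks, this guard has horizon 3.

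**Types.** Fix a formula $\gamma=Q_kY_k\cdots Q_1Y_1.\,\beta$. Let $P$ be the set of pairs $(a,\rho)$ such that $a_\rho$ occurs in $\beta$, so $|P|\le|\gamma|$. A *$j$-assignment* assigns strategies to the free variables of $\gamma$ and to $Y_k,\dots,Y_{j+1}$. We define the *$j$-type* of a $j$-assignment $\Delta$ at a history $h$ by induction:

- $\mathit{tp}_0(h,\Delta)$ is the set of all $(a,\rho,t)\in P\times\mathbb N$ such that $a$ holds $t$ steps after the end of $h$ when $h$ is continued according to $\Delta\circ\rho$.
- For $j\ge1$, $\mathit{tp}_{j}(h,\Delta)$ is the set of all $\mathit{tp}_{j-1}(h,\Gamma)$, where $\Gamma$ is a $(j-1)$-assignment that extends $\Delta$.

Two facts follow directly by induction on $j$. First, $\mathit{tp}_j(h,\Delta)$ depends only on the values of $\Delta$ in the cone of $h$. Second, $\mathit{tp}_j(s_0,\Delta)$ determines whether $\Delta$ satisfies $Q_jY_j\cdots Q_1Y_1.\,\beta$, independently of the structure.

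**Lemma 1.** *If two $j$-assignments $\Delta,\Delta'$ agree outside the cone of $h$ and $\mathit{tp}_j(h,\Delta)=\mathit{tp}_j(h,\Delta')$, then $\mathit{tp}_j(s_0,\Delta)=\mathit{tp}_j(s_0,\Delta')$.*

*Proof.* Let $j=0$ and $(a,\rho)\in P$. The plays of $\Delta\circ\rho$ and $\Delta'\circ\rho$ either coincide or both begin with $h$. In the latter case, they agree on $a$ after $h$ because the types at $h$ are equal.

Let $j>0$, and let $\Gamma$ extend $\Delta$. Some extension $\Gamma''$ of $\Delta'$ has the same $(j-1)$-type at $h$ as $\Gamma$. Let $\Gamma'$ follow $\Gamma''$ in the cone of $h$ and $\Gamma$ elsewhere. Then $\Gamma'$ extends $\Delta'$, and $\mathit{tp}_{j-1}(s_0,\Gamma)=\mathit{tp}_{j-1}(s_0,\Gamma')$ by induction. This proves one inclusion, and the other is symmetric. ∎

**Theorem 1.** *Let $k\ge0$. Suppose that $M$ has a guard whose formula $\gamma$ consists of $k$ blocks, possibly preceded by one further existential block. Then:*

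1. *$|M|<\beth_{k+1}$.*
2. *If the guard has horizon $d$, then $|M|\le\exp_k\big(|\gamma|\cdot(d+1)\big)$.*

*Proof.* We may treat the variables of the further existential block as free variables that $\mathit{left}$ and $\mathit{right}$ ignore. This preserves (G1) and (G2).

For each $A\subseteq M$, choose an assignment $\Delta_A$ that satisfies $\gamma$ and yields $(A,A)$. Suppose that $\mathit{tp}_k(h,\Delta_A)=\mathit{tp}_k(h,\Delta_{A'})$. Let $\Delta$ follow $\Delta_A$ in the cone of $h$ and $\Delta_{A'}$ elsewhere. Lemma 1, applied to $\Delta$ and $\Delta_{A'}$, shows that $\Delta$ satisfies $\gamma$. By (G1) it yields $(A,A')$, so $A=A'$ by (G2). Hence there are at least $2^{|M|}$ different $k$-types.

There are at most $2^{\aleph_0}$ different $0$-types and thus at most $\beth_{k+1}$ different $k$-types. This gives $|M|<2^{|M|}\le\beth_{k+1}$. With horizon $d$, a $0$-type is determined by its restriction to $P\times\{0,\dots,d\}$, so $2^{|M|}\le\exp_{k+1}(|\gamma|(d+1))$. ∎

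## 4 A Matching Encoding

We now construct an encoding of SL$_{ii}$ that meets these bounds. In place of an injective labeling, we give each observation class and each action a *name* that the formula can inspect interactively.

**Names.** Fix $k\geq1$, a finite set $B$ of fresh propositions, and a nonempty set $W\subseteq(2^B)^\omega$ that is closed under suffixes. Put $N_0=W$, and let $N_{j+1}$ be the power set of $N_j$.

The *name gadget* has states $\langle j,\nu,F\rangle$. Here $j<k$ is the *level*, $\nu\in N_j$ is a name, and $F$ is a set of at most one fresh proposition, called a *flag*. The state is labeled with $F$ and a fresh proposition $\mathit{lv}^j$. At level 0, it is also labeled with the first letter of $\nu$.

- At level $j\ge1$, a new agent $\mathsf r_j$ chooses any $\mu\in N_{j-1}$. The play moves to $\langle j-1,\mu,\{\mathit{in}\}\rangle$ if $\mu\in\nu$ and to $\langle j-1,\mu,\emptyset\rangle$ otherwise.
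- At level $0$, the play moves to $\langle0,\nu',\emptyset\rangle$, where $\nu'$ is $\nu$ without its first letter.

Whenever we attach this gadget to a structure, the agents $\mathsf r_j$ have no other influence, and the fresh propositions hold nowhere else.

**Comparing Names.** Two sets are equal if they give the same answer to equal membership queries. For profiles $\rho,\rho'$, we accordingly define
$$\begin{aligned}
\mathit{eq}_0(\rho,\rho')&:=\Big[\mathsf G\bigwedge_{b\in B}(b_\rho\leftrightarrow b_{\rho'})\Big],\\
\mathit{eq}_j(\rho,\rho')&:=\forall u,u'.\ \mathit{eq}_{j-1}(\tau,\tau')\to\big[\mathsf G\big(\mathit{lv}^{j-1}_\tau\to(\mathit{in}_\tau\leftrightarrow \mathit{in}_{\tau'})\big)\big],
\end{aligned}$$
where $u,u'$ are fresh, $\tau=\rho[\mathsf r_j\mapsto u]$, and $\tau'=\rho'[\mathsf r_j\mapsto u']$. The formula $\mathit{eq}_j$ has $j$ alternating blocks and starts with a universal one.

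**Lemma 2.** *Suppose that the plays of $\rho$ and $\rho'$ first reach level $j$ at the same step, with names $\nu$ and $\nu'$. Then $\mathit{eq}_j(\rho,\rho')$ holds iff $\nu=\nu'$.*

*Proof.* For $j=0$, no proposition of $B$ holds before that step, and from then on the plays spell out $\nu$ and $\nu'$.

For $j>0$, rebinding $\mathsf r_j$ does not change the plays up to that step. The strategies $u,u'$ can choose any $\mu,\mu'\in N_{j-1}$, and both plays first reach level $j-1$ one step later. By induction, the premise says $\mu=\mu'$. The conclusion says that $\mu\in\nu$ iff $\mu'\in\nu'$. ∎

**Probing the Structure.** Let $(\mathcal G,\{\sim_o\}_{o})$ be given with $|\mathcal G|\le|N_{k-1}|$. Choose an injection $\mathit{nm}:\mathbb A\to N_{k-1}$. For each $o$, choose a map $\mathit{nm}_o:S\to N_{k-1}$ such that $\mathit{nm}_o(s)=\mathit{nm}_o(s')$ iff $s\sim_o s'$.

The CGS $\mathcal G^*$ consists of $\mathcal G$, the name gadget, and two further agents: a *probe* $\mathsf p$ and a *witness* $\mathsf w$. Its actions are the tuples in
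$$\mathbb A\times(\mathit{Obs}\uplus\{\mathit{go},\mathit{act}\})\times N_0\times\dots\times N_{k-2}.$$
The original agents and $\mathsf w$ use the first component, $\mathsf p$ uses the second, and $\mathsf r_j$ uses the component in $N_{j-1}$. Sinks of $\mathcal G$ remain sinks. In every other state $s\in S$, the probe decides what happens:

- On $\mathit{go}$, the original agents move as in $\mathcal G$.
- On $o\in \mathit{Obs}$, the play moves to $\langle k-1,\mathit{nm}_o(s),\{o\}\rangle$.
- On $\mathit{act}$, it moves to $\langle k-1,\mathit{nm}(\alpha),\{\mathit{act}\}\rangle$, where $\alpha$ is the action of $\mathsf w$.

The histories of $\mathcal G^*$ that stay in $S$ are exactly the histories of $\mathcal G$. Taking first components thus turns a strategy $f$ of $\mathcal G^*$ into a strategy $\hat f$ of $\mathcal G$. We call $f$ *$o$-uniform* if $\hat f(h)=\hat f(h')$ for all sink-free histories $h\sim_oh'$ of $\mathcal G$.

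**Enforcing Uniformity.** Let $\rho$ and $\rho'$ bind $\mathsf w$ to $x$ and all other agents to distinct fresh variables $\vec y$ and $\vec y\,'$, respectively. Put $\sigma=\rho[\mathsf p\mapsto q]$ and $\sigma'=\rho'[\mathsf p\mapsto q']$. We define
$$\begin{aligned}
\mathit{same}_o&:=\forall q,q'.\ [\mathsf F(o_\sigma\land o_{\sigma'}\land\mathsf F\,\mathit{act}_\rho)]\to \mathit{eq}_{k-1}(\sigma,\sigma'),\\
\mathit{uni}_o(x)&:=\forall\vec y,\vec y\,'.\ \big([\mathsf F(\mathit{act}_\rho\land \mathit{act}_{\rho'})]\land \mathit{same}_o\big)\to \mathit{eq}_{k-1}(\rho,\rho').
\end{aligned}$$

**Lemma 3.** *A strategy $f$ of $\mathcal G^*$ satisfies $\mathit{uni}_o(x)$ iff it is $o$-uniform.*

*Proof.* The first premise of $\mathit{uni}_o$ says that the plays of $\rho,\rho'$ leave $S$ by $\mathit{act}$ after sink-free histories $h,h'$ of equal length. Every such pair arises for some $\vec y,\vec y\,'$, because $\mathsf w$ has no influence within $S$.

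The plays of $\sigma,\sigma'$ follow $h,h'$ as long as $q,q'$ choose $\mathit{go}$. The premise of $\mathit{same}_o$ therefore says that both plays leave $S$ by $o$ after prefixes of $h,h'$ of the same length. Every length from $1$ to $|h|$ is possible. By Lemma 2, $\mathit{same}_o$ holds iff $h\sim_oh'$. Again by Lemma 2, the conclusion of $\mathit{uni}_o$ holds iff $\hat f(h)=\hat f(h')$. ∎

**The Translation.** We obtain $\varphi^*$ from an SL$_{ii}$ sentence $\varphi$ by following the scheme of Beutner and Finkbeiner (2025).

- Replace $\exists x^o.\,\varphi_1$ by $\exists x.\,\mathit{uni}_o(x)\land\varphi_1$, and $\forall x^o.\,\varphi_1$ by $\forall x.\,\mathit{uni}_o(x)\to\varphi_1$.
- Replace each path formula $\psi$ by $\forall g.\,[(\mathsf G\neg\mathit{lv}^{k-1}_\tau)\to\psi_\tau]$, and drop the bindings. Here $\tau$ follows the bindings in force at $\psi$ and maps all new agents to the fresh variable $g$. The formula $\psi_\tau$ indexes every proposition of $\psi$ with $\tau$.

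The sentence $\varphi^*$ depends on $\varphi$, $k$, $B$, and the agents, but not on $\mathcal G$.

**Theorem 2.** *If $|\mathcal G|\le\exp_{k-1}(|W|)$, then $(\mathcal G,\{\sim_o\}_o)\models\varphi$ iff $\mathcal G^*\models\varphi^*$.*

*Proof.* We show by induction that a translated subformula holds under $\Delta$ iff the original holds under the assignment $x\mapsto\widehat{\Delta(x)}$.

For a path formula, the play of $\tau$ stays in $S$ for some $g$. Whenever it does, it is the corresponding play of $\mathcal G$.

For a quantifier, we use Lemma 3. Every $o$-strategy is $\hat f$ for some $o$-uniform $f$. Conversely, if $f$ is $o$-uniform, the restriction of $\hat f$ to sink-free histories extends to an $o$-strategy. Actions at sinks affect no play, so this extension can replace $\hat f$. The remaining cases are immediate. ∎

**Encoding Size.** For $k\ge2$, both $\mathit{same}_o$ and $\mathit{eq}_{k-1}$ have $k-1$ blocks and start universally, so $\mathit{uni}_o$ has $k$ blocks. For $k=1$, it has two. One block suffices in that case if equally long histories are indistinguishable exactly when their last states are, which holds for the sink-free histories of $\mathcal E_M$. We then use
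$$\forall\vec y,\vec y\,',q,q'.\ \big([\mathsf F(\mathit{act}_\rho\land\mathit{act}_{\rho'}\land o_\sigma\land o_{\sigma'})]\land\mathit{eq}_0(\sigma,\sigma')\big)\to\mathit{eq}_0(\rho,\rho').$$
For fixed $k$ and fixed agents, these formulas have length $O(|B|)$. Two choices of $W$ are of interest.

- Let $W$ consist of all constant words. Then $|N_{k-1}|=\exp_k(|B|)$. For finite $\mathcal G$, the structure $\mathcal G^*$ is finite, and we can choose $B$ so that $\mathit{uni}_o$ has length $O(\log^{(k)}|\mathcal G|)$. If $\mathcal G$ has horizon $d$, then $\mathcal G^*$ has horizon $d+k$.
- Let $B=\{b\}$, and let $W$ consist of all words. Then $|N_{k-1}|=\beth_k$, so a single sentence $\varphi^*$ serves all structures of size at most $\beth_k$.

Applied to $\mathcal E_M$, the construction gives a guard: take $h=s_0s_\ell$, and read $\mathit{left}$ and $\mathit{right}$ off $\hat f$. Since $|\mathcal E_M|=2|M|+5$, Theorem 1 shows that it is optimal.

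**Corollary 1.** *Let $k\ge1$.*

1. *Fix $d\ge k+3$. The shortest guard with $k$ blocks and horizon $d$ for $n$ messages has length $\Theta(\log^{(k)}n)$.*
2. *The least number of blocks in a guard for $\beth_k$ messages is $k$.*
3. *A nonempty set $M$ has a guard iff $|M|<\beth_\omega$.*

## 5 Separating SL$_{ii}$ From HyperSL

In this section, we drop all assumptions on the shape of the translation and compare satisfiability problems. An *extensive-form structure* (EFS) is a turn-based, terminating CGS of any size. Let $\mathrm{Sat}_{\mathit{hyp}}$ and $\mathrm{Sat}_{ii}$ be the sets of HyperSL and SL$_{ii}$ sentences that hold in some EFS. The agents are part of the input, and the observation relations are part of the model.

Let $V_\alpha$ be the $\alpha$th level of the cumulative hierarchy, so that $|V_{\omega+n}|=\beth_n$. We use the usual set-theoretic form of *truth in finite-order arithmetic*:
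$$\mathrm{Th}_\omega=\{(n,\theta)\mid \theta\text{ is a first-order sentence true in }(V_{\omega+n},\in)\}.$$
A *graph* is a nonempty set with a binary relation. We need two standard facts about monadic second-order logic (MSO); see Montague (1965) and Väänänen (2001).

- **(F1)** For $\alpha=\omega+n$ and for $\alpha=\omega+\omega$, an MSO sentence $\chi_\alpha$ characterizes the graph $(V_\alpha,\in)$ up to isomorphism. The sentence $\chi_{\omega+n}$ is computable from $n$.
- **(F2)** Satisfiability in full second-order logic is many-one equivalent to MSO satisfiability over graphs of arbitrary size. (A pairing function reduces relations to sets, and a finite signature can be coded in a graph.)

**Small Models.** Unfolding an EFS up to its sinks gives a well-founded labeled tree whose inner nodes have owners. Conversely, every such tree is an EFS of the same size: its leaves become sinks and its nodes serve as actions. A strategy matters only through the child it selects at each inner node, and every selection is possible. We may therefore evaluate HyperSL on trees, with selections as strategies.

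Fix a sentence with $k$ blocks. We write $\mathit{tp}_j(T,\Delta)$ for the type at the root of a tree $T$, and $T_u$ for the subtree at $u$. The labels along every play are eventually constant. Over all well-founded trees, there are thus countably many $0$-types and at most $\beth_j$ different $j$-types.

Put $\lambda=\beth_k$. Given a $j$-assignment $\Delta$, we *color* each child $u$ of the root with the pair
$$\big(\mathit{tp}_j(T_u,\Delta),\ \{x\mid\Delta(x)\text{ selects }u\}\big).$$
There are at most $\lambda$ colors. Two colorings are *similar* if each color occurs equally often in both or more than $\lambda$ times in both. We prove the next lemma in the appendix.

**Lemma 4.** *Let $j\le k$, and let $T,T'$ be well-founded trees whose roots are inner nodes with the same label and owner. If $j$-assignments $\Delta,\Delta'$ color the children of the roots similarly, then $\mathit{tp}_j(T,\Delta)=\mathit{tp}_j(T',\Delta')$.*

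**Theorem 3.** *Every sentence in $\mathrm{Sat}_{\mathit{hyp}}$ with $k$ blocks holds in an EFS of size at most $\beth_{k+1}$.*

*Proof.* We show by well-founded induction that every tree has the same $k$-type as a well-founded tree with at most $\lambda^+$ nodes. This suffices, because the successor cardinal $\lambda^+$ is at most $\beth_{k+1}$.

Leaves need no change. Otherwise, consider the children of the root. The only $k$-assignment is empty, so their colors are just the $k$-types of their subtrees. For each color, keep all children if there are at most $\lambda$ of them, and keep exactly $\lambda^+$ otherwise. Replace each remaining subtree by a small one of the same type. The result is well-founded and has at most $\lambda^+$ nodes. By Lemma 4, its type is unchanged. ∎

**Interpreting Graphs.** Our lower bounds for both logics use the same interpretation. Let $(x,z)$ be the profile that binds agent 1 to $x$ and all other agents to $z$. Define
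$$\mathit{red}(x,z):=[\mathsf X\,\mathit{red}_{(x,z)}],\qquad \mathit{sel}(x,z):=[\mathsf X\mathsf X\,\mathit{yes}_{(x,z)}],$$
$$\mathit{base}:=\big(\exists x,y,z.\ \mathit{red}(x,z)\land\neg\mathit{red}(y,z)\big)\land\big(\forall x.\exists z,z'.\ \mathit{sel}(x,z)\land\neg\mathit{sel}(x,z')\big).$$
Each atom refers to a single play, so these formulas are also available in SL$_{ii}$ once the quantifiers are given observations.

Consider any turn-based model of $\mathit{base}$. By the first conjunct, agent 1 owns $s_0$. Let $D$ be the set of successors of $s_0$, and let $v_x\in D$ be the one that $x$ selects. Every element of $D$ is selected by a constant strategy. By the second conjunct, agent 1 owns no state of $D$, and each state of $D$ has successors with and without $\mathit{yes}$. Hence $\mathit{sel}(x,z)$ holds iff $v_x$ belongs to
$$D_z=\{v\in D\mid\text{the action }z(s_0v)\text{ leads from }v\text{ to a state labeled }\mathit{yes}\}.$$

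Given a formula $\eta(x,y)$, we translate an MSO sentence $\theta$ about graphs into $\theta^\eta$. Element and set variables become strategy variables, and $x\in z$ becomes $\mathit{sel}(x,z)$. Equality and the edge relation become
$$x\doteq y:=\forall z.\ \mathit{sel}(x,z)\leftrightarrow\mathit{sel}(y,z),\qquad \mathit{edge}(x,y):=\exists x',y'.\ x'\doteq x\land y'\doteq y\land\eta(x',y'),$$
where $z$ is a set variable.

**Lemma 5.** *In a turn-based model of $\mathit{base}$, suppose that the sets $D_z$ available to set variables are exactly the unions of classes of an equivalence $\approx$ on $D$. Then $\mathit{edge}$ defines a graph on $D/{\approx}$, and $\theta^\eta$ holds iff this graph satisfies $\theta$.*

*Proof.* The formula $x\doteq y$ holds iff $v_x\approx v_y$. Since $\mathit{edge}$ uses $x$ and $y$ only through $\doteq$, it depends only on their classes. Element variables reach all classes, and set variables reach all sets of classes. The claim follows by induction on $\theta$. ∎

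**The Complexity of HyperSL.** In HyperSL, $D_z$ ranges over all subsets of $D$, so Lemma 5 always applies with equality as $\approx$. We use names to describe the edges.

**Theorem 4.** *$\mathrm{Sat}_{\mathit{hyp}}$ is many-one equivalent to $\mathrm{Th}_\omega$. Moreover, for every $n$, some sentence in $\mathrm{Sat}_{\mathit{hyp}}$ has no turn-based model of size below $\beth_n$.*

*Proof.* For the upper bound, consider a sentence with $k$ blocks. By Theorem 3, we only need to consider structures with $S,\mathbb A\subseteq V_{\omega+k+1}$. These structures, their paths, and their strategies all belong to $V_{\omega+k+c}$ for an absolute constant $c$. Writing out the semantics yields a first-order sentence over $V_{\omega+k+c}$ stating that one of these structures is an EFS and a model.

For the lower bound, fix $n$. Take the name gadget with levels $0,\dots,n$ and $W=\{\emptyset^i\{b\}^\omega\mid i\in\mathbb N\}$. It is turn-based, all its paths reach a sink, and $|N_n|=\beth_n$. With two flags $\mathit{succ}$ and $\mathit{self}$, put
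$$\eta(x,y):=\exists z,z'.\ [\mathsf X\mathsf X(\mathit{succ}_{(x,z)}\land\mathit{self}_{(y,z')})]\land\mathit{eq}_n\big((x,z),(y,z')\big).$$
We claim that $\mathit{base}\land(\chi_{\omega+n}\land\theta)^\eta$ is in $\mathrm{Sat}_{\mathit{hyp}}$ iff $V_{\omega+n}\models\theta$.

By Lemma 5, any turn-based model defines a graph on $D$ that satisfies $\chi_{\omega+n}\land\theta$. Thus $V_{\omega+n}\models\theta$ and $|D|=\beth_n$.

Conversely, assume $V_{\omega+n}\models\theta$, and choose $E$ with $(N_n,E)\cong(V_{\omega+n},\in)$. We build an EFS in which agent 1 first moves to any $v\in N_n$. Exactly one of these states is labeled $\mathit{red}$. From $v$, agent 2 can move to

- a sink labeled $\mathit{yes}$,
- the state $\langle n,v,\{\mathit{self}\}\rangle$, or
- any state $\langle n,w,\{\mathit{succ}\}\rangle$ with $(v,w)\in E$.

This structure satisfies $\mathit{base}$. By Lemma 2, $\eta(x,y)$ holds iff $(v_x,v_y)\in E$, so Lemma 5 proves the claim. Taking a valid $\theta$ gives the second statement. ∎

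**The Complexity of SL$_{ii}$.** Observations can describe edges without any names. The difficulty is that the model chooses the observation relations, so we cannot assume that any strategy has full information. We use a third observation to force each action to have the same effect throughout $D$.

**Theorem 5.** *$\mathrm{Sat}_{ii}$ is many-one equivalent to satisfiability in full second-order logic. Hardness already holds for two agents, three observations, and horizon 2.*

*Proof.* For the upper bound, second-order logic can describe an EFS together with its observation relations and its tree of histories. Strategies are functions on this tree and plays are branches, so the semantics of a sentence can be written out.

For the lower bound, give all set variables observation $o_1$. Give all element variables, and the variables of $\mathit{base}$, observation $o_0$. Let $\doteq_i$ be the version of $\doteq$ whose quantifier has observation $o_i$, so that equality is translated by $\doteq_1$. Put
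$$\eta(x,y):=x\doteq_2y\land\mathit{red}(x,x)\land\neg\mathit{red}(y,y),\qquad \varphi_\theta:=\mathit{base}\land(\forall x,y.\ x\doteq_0y)\land\theta^\eta .$$
By (F2), it suffices to show that $\varphi_\theta\in\mathrm{Sat}_{ii}$ iff some graph satisfies the MSO sentence $\theta$.

Take a turn-based model of $\varphi_\theta$. Constant strategies are $o_0$-strategies, whatever $\sim_{o_0}$ is. By the second conjunct, each action therefore leads to $\mathit{yes}$ either from all states of $D$ or from none. By $\mathit{base}$, both kinds of action exist. For $o_i$-strategies $z$, the sets $D_z$ are thus exactly the unions of $\sim_{o_i}$-classes of $D$. Lemma 5, with $\sim_{o_1}$ as $\approx$, yields a graph that satisfies $\theta$.

Conversely, let $(U,E)\models\theta$. Put $D=(U\uplus E)\times\{0,1\}$ and $\mathbb A=D\times\{\mathit{yes},\mathit{no}\}$. The first component of agent 1's action selects a state of $D$. The second component of agent 2's action then selects one of two sinks, only the first of which is labeled $\mathit{yes}$. States of $D$ with second component $0$ are labeled $\mathit{red}$. The observations are as follows.

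- $\sim_{o_0}$ identifies all states.
- On $D$, $\sim_{o_1}$ has one class for each $v\in U$. It contains $(v,0)$, $(v,1)$, all $(e,0)$ for edges $e$ leaving $v$, and all $(e,1)$ for edges $e$ entering $v$.
- $\sim_{o_2}$ identifies $(e,0)$ with $(e,1)$ for each edge $e$, and no other distinct states.

The first two conjuncts of $\varphi_\theta$ hold. Moreover, $\eta(x,y)$ holds iff $v_x=(e,0)$ and $v_y=(e,1)$ for some edge $e$. The interpreted graph is thus isomorphic to $(U,E)$, and $\theta^\eta$ holds by Lemma 5. ∎

**The Separation.** It remains to compare the two degrees of undecidability.

**Theorem 6.** *Some computable translation from HyperSL to SL$_{ii}$ maps each sentence to one that is equisatisfiable over extensive-form structures. No such translation exists from SL$_{ii}$ to HyperSL. In fact, $\mathrm{Sat}_{ii}$ is not Turing reducible to $\mathrm{Sat}_{\mathit{hyp}}$.*

*Proof.* The map $(n,\theta)\mapsto\varphi_{\chi_{\omega+n}\land\theta}$ reduces $\mathrm{Th}_\omega$ to $\mathrm{Sat}_{ii}$. Together with Theorem 4, this gives the first claim.

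Likewise, $\theta\mapsto\varphi_{\chi_{\omega+\omega}\land\theta}$ reduces the first-order theory of $V_{\omega+\omega}$ to $\mathrm{Sat}_{ii}$. If $\mathrm{Sat}_{ii}$ were Turing reducible to $\mathrm{Sat}_{\mathit{hyp}}$, this theory would be computable from $\mathrm{Th}_\omega$.

The structure $V_{\omega+\omega}$ contains each finite sequence $(V_\omega,\dots,V_{\omega+n})$ and the satisfaction relation of each $V_{\omega+n}$. So $\mathrm{Th}_\omega$ is definable in it without parameters, as is every set computable from $\mathrm{Th}_\omega$. The structure would then define its own theory, contradicting Tarski's theorem on the undefinability of truth. ∎

A gap also appears on finite structures once the horizon is bounded.

**Corollary 2.** *Given a sentence and a number $d$, the existence of a finite turn-based model with horizon $d$ is decidable for HyperSL. It is undecidable for SL$_{ii}$, already for $d=2$.*

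*Proof.* The proof of Theorem 5 turns finite graphs into finite models with horizon 2, and finite models into finite graphs. Finite satisfiability over graphs is undecidable by Trakhtenbrot's theorem.

With horizon $d$, each HyperSL atom is a computable Boolean combination of statements "$a$ holds at step $t\le d$ of the play of $\rho$". On the unfolding, a strategy is a set that contains exactly one child of each inner node. The problem thus reduces to MSO satisfiability over finite labeled trees, which is decidable (Thatcher and Wright 1968). ∎

## 6 Related Work

The closest work is that of Beutner and Finkbeiner (2024; 2025), who give the encodings for finite structures and bound their size from above. Theorem 2 keeps their translation scheme and replaces their guard. Bozzelli, Maubert, and Pinchinat (2015) compare epistemic logics and hyperlogics without strategy quantifiers.

Satisfiability of plain SL is decidable over turn-based structures (Laroussinie and Markey 2013). In the usual concurrent setting, Pshenitsyn (2026) shows that it is computably isomorphic to true second-order arithmetic. HyperCTL$^*$ satisfiability is $\Sigma^2_1$-complete, and models of size $\beth_1$ suffice (Fortin et al. 2025). Second-order HyperLTL and HyperQPTL$^+$ reach third-order arithmetic (Frenkel, Regaud, and Zimmermann 2023; Regaud and Zimmermann 2024). By Theorem 4, HyperSL over extensive-form structures exceeds every fixed order.

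Our proofs adapt classical tools. Lemmas 1 and 4 follow the composition method (Feferman and Vaught 1959; Shelah 1975). The splicing in Theorem 1 is the fooling argument for equality from communication complexity (Yao 1979). Nested names with recursive equality tests go back to Stockmeyer (1974); see also Frick and Grohe (2004). The use of incomparable observations for hardness goes back to Peterson and Reif (1979). Baldwin and Shelah (1985) and Shelah (1985) study cardinality bounds for monadic logics on infinitely branching trees, including bounds obtained by counting types.

## 7 Conclusion

In this paper, we have determined the cost of expressing imperfect information by a HyperSL guard. Each quantifier block gains one exponential in the number of observable values, both for finite systems with bounded horizon and for infinite systems. The limit $\beth_\omega$ of this hierarchy also bounds the extensive-form models that HyperSL needs, which separates it from SL$_{ii}$ over these structures.

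Our small-model proof uses both turn-based moves and termination. We make no claim about Theorem 6 without these restrictions. For future work, it would be interesting to settle the case of turn-based structures with infinite plays.

## A Proof of Lemma 4

Let $U,U'$ be the children of the two roots, and let $c,c'$ be their colorings under $\Delta,\Delta'$. We argue by induction on $j$.

**Base Case.** Let $(a,\rho)\in P$, and let $x$ be the variable that $\rho$ assigns to the owner of the roots. On each side, exactly one child has $x$ in its color. Call these children $u$ and $u'$. Similar colorings use the same colors, so $c(u)=c'(u')$.

Whether $(a,\rho,0)$ belongs to $\mathit{tp}_0(T,\Delta)$ depends only on the label of the root. Moreover, $(a,\rho,t+1)\in\mathit{tp}_0(T,\Delta)$ iff $(a,\rho,t)\in\mathit{tp}_0(T_u,\Delta)$. The same holds for $T'$ and $u'$, so the two $0$-types agree.

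**Induction Step.** Let $\Gamma$ be a $(j-1)$-assignment that extends $\Delta$, and let $e$ be its coloring of $U$. By symmetry and induction, it suffices to find an extension $\Gamma'$ of $\Delta'$ whose coloring is similar to $e$.

We first construct the intended coloring $e'$ of $U'$. Fix a color of $c$, and let $C\subseteq U$ and $C'\subseteq U'$ be its classes under $c$ and $c'$.

- If $|C|=|C'|$, copy $e$ from $C$ to $C'$ along a bijection.
- Otherwise, both sets have more than $\lambda$ elements. Call an $e$-class within $C$ *small* if it has at most $\lambda$ elements, and *large* otherwise. There are at most $\lambda$ classes, so the small ones cover at most $\lambda$ elements and some class is large. Copy the small classes to disjoint subsets of $C'$ of the same sizes. This leaves $|C'|$ elements. Split them into one part of size $|C'|$ for each large class, and color the parts accordingly.

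In both cases, $e$ on $C$ is similar to $e'$ on $C'$. The number of occurrences of a color of $e$ or $e'$ is a sum over all these classes. Either all corresponding summands are equal, or some summand exceeds $\lambda$ on both sides. Hence $e$ and $e'$ are similar.

We now realize $e'$. Each $u'\in U'$ has a partner $u\in U$ with $c(u)=c'(u')$ and $e(u)=e'(u')$. The type in $e'(u')$ is therefore an element of
$$\mathit{tp}_j(T_u,\Delta)=\mathit{tp}_j(T'_{u'},\Delta').$$
We can thus choose selections for the variables in $Y_j$ on $T'_{u'}$ that realize this type. The subtrees are disjoint, so these choices do not conflict.

It remains to define the selections at the root. Each $y\in Y_j$ occurs in the $e$-color of exactly one child. By similarity, it also occurs in the $e'$-color of exactly one child, and we let $y$ select that child. The previously assigned variables in $e'(u')$ are those in $c(u)=c'(u')$, so they agree with $\Delta'$. The resulting assignment $\Gamma'$ extends $\Delta'$ and has coloring $e'$. ∎
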